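# Tails of the total local time of max-stable Brown-Resnick random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-domain limit theorems for Brown-Resnick random fields involve a random variable $\Lambda$ of unknown distribution: the sum of the local times carried by the boundaries of the canonical tessellation. We determine the exponents of both of its tails, on a unit cube of dimension $d\ge2$, for fields associated with isotropic fractional Brownian fields of variogram exponent $\alpha\in(0,2)$. As $x\to\infty$, $-\log\mathbb P[\Lambda>x]$ has exact order $x^{2d/\alpha}$. As $x\to0$, $\mathbb P[0<\Lambda\le x]=x^{\alpha/(2d-\alpha)+o(1)}$. Each term of $\Lambda$ is a local time between two storms. Nevertheless, when $\alpha\le d/2$, a large value of $\Lambda$ comes from at least three storms with overwhelming probability. For the original Brown-Resnick process ($d=\alpha=1$) we obtain the exact rate of the upper tail, which is half the two-storm rate.

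*AMS (2020):* 60G70, 60J55, 60F10, 60G22, 62M30.

## 1 Introduction

A max-stable random field is the pointwise maximum of infinitely many random functions, often called storms. Marking each site with the storm that attains the maximum gives the canonical tessellation of Dombry and Kabluchko (2018). For rough storms the boundaries of this tessellation are fractal, and their size is measured by a sum of local times. This paper studies the distribution of that sum. We first recall where it arises and what is known for Gaussian fields.

### 1.1 Local times in fixed-domain asymptotics for max-stable random fields

Robert (2020) found that the power variations of a class of Brown-Resnick processes have an asymptotic bias made of local times. Chenavier and Robert (2022) studied planar Brown-Resnick fields with $\alpha<1$, sampled at Poisson sites. They showed that normalized sums of squared increments over the Delaunay triangulation converge to a multiple of the total local time $\Lambda$. They also expressed the limiting errors of composite likelihood estimators through $\Lambda$.

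Their analysis starts from the maximum of two fractional Brownian fields (see also Chenavier and Robert (2025a)) and then adds up the contributions of all pairs of storms. They point out that the distributions of these local times are unknown, and again in the June 2026 revision of Chenavier and Robert (2025b).

### 1.2 Distributions of local times of Gaussian random fields

For Gaussian processes, Kasahara et al. (1999) found the logarithmic order of the upper tail of the local time. The existence of a limiting constant was proved by Chen et al. (2011) for fractional Brownian motion, and by Kalbasi and Mountford (2020) for self-similar Gaussian fields. Small values are related to persistence probabilities; see Molchan (1999) and, in dimension one, Mönch (2022).

These results concern a single field, hence the difference of two storms. They do not give the tails of $\Lambda$, because the number of storms is unbounded and each pair counts only where it dominates all the others.

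### 1.3 Contributions of the paper

We ask how large and how small $\Lambda$ can be, and whether a large value is the work of two storms, as the pairwise form of $\Lambda$ suggests.

For $d\ge2$, the upper tail has the two-storm exponent $2d/\alpha$, with no logarithmic correction (Theorem 1). The two-storm constant, however, is wrong whenever $\alpha\le d/2$, which covers the whole range of Chenavier and Robert (2022). Three storms then do strictly better than two, and any given number of storms is too few once $\alpha/d$ is small enough (Theorem 2). For $d=\alpha=1$ we compute all the constants, and no finite number of storms suffices (Theorem 3). For $d\ge2$ we also identify the atom of $\Lambda$ at zero and the exponent of its small values (Theorem 4).

The two main tools are a contraction, from one scale to the next, of a measure of how crowded the storms are (Lemma 1), and a superposition inequality for pinned Gaussian fields (Lemma 4). The limit theorems of Section 1.1 are not used.

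Section 2 defines $\Lambda$ and Section 3 states the results. All proofs are in the Supplementary Material below.

## 2 The Brown-Resnick random fields and their total local time

### 2.1 Definition of the fields

Let $W$ be the continuous centered Gaussian field on $\mathbf R^d$ with $W(0)=0$ and $\operatorname{var}(W(x)-W(y))=\sigma^2\|x-y\|^\alpha$, where $\sigma>0$ and $\alpha\in(0,2)$. We write
$$H=\frac\alpha2,\qquad q=\frac dH=\frac{2d}{\alpha},\qquad \beta=\frac1{q-1}=\frac{\alpha}{2d-\alpha}.$$
Let $u_1>u_2>\cdots$ be the points of a Poisson process with intensity $e^{-u}\mathrm du$. Independently, let $W_i$ be independent copies of $W$. The storms, on the logarithmic scale, are
$$Z_i(x)=u_i+W_i(x)-\sigma^2\|x\|^\alpha/2 .$$
The Brown-Resnick field is $\eta=\exp(\max_iZ_i)$. The law of the unordered family $\{Z_i\}$ is translation invariant (Kabluchko et al. (2009)).

Let $\mathbf C$ be a closed unit cube. A storm is *visible* if it attains the maximum somewhere in $\mathbf C$. The number $\mathcal N$ of visible storms is the number of cells meeting $\mathbf C$, and it is a.s. finite.

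### 2.2 The total local time

The field $W$ has a jointly continuous local time (Pitt (1978), Geman and Horowitz (1980)). Hence the measures $(2\varepsilon)^{-1}\mathbb I[|Z_k(x)-Z_j(x)|\le\varepsilon]\,\mathrm dx$ on $\mathbf C$ a.s. converge weakly, as $\varepsilon\to0$, to a measure $\ell_{k,j}$. Put
$$\mathbf C_{k,j}=\Big\{x\in\mathbf C: Z_k(x)\wedge Z_j(x)>\max_{i\ne j,k}Z_i(x)\Big\},\qquad \Lambda=\sum_{j<k}\ell_{k,j}(\mathbf C_{k,j}).$$
This is the variable $\sum_j\sum_{k>j}L_{Z_{k\backslash j}}(0)$ of Chenavier and Robert (2022).

The *gap* of a sequence is the difference between its two largest terms. Let $g(x)$ be the gap of $(Z_i(x))_i$, and let $|\cdot|$ also denote Lebesgue measure.

**Proposition 1.** *As $\varepsilon\to0$, $\Lambda_\varepsilon:=(2\varepsilon)^{-1}|\{x\in\mathbf C:g(x)\le\varepsilon\}|$ converges a.s. to $\Lambda$. Moreover $\mathbb E[\Lambda]=1/2$.*

## 3 Main results

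### 3.1 Large values of the total local time

The first two theorems assume $\alpha<d$, which always holds when $d\ge2$.

**Theorem 1.** *Let $\alpha<d$. There are constants $0<c<C<\infty$ such that, for all large $x$,*
$$\exp(-Cx^{2d/\alpha})\le\mathbb P[\Lambda>x]\le\exp(-cx^{2d/\alpha}).$$

In the plane, the upper quantile of level $p$ is therefore of order $(\log(1/p))^{\alpha/4}$ as $p\to0$. The difficulty lies in the upper bound. The gap of $m$ independent standard Gaussian variables has a density of order $\sqrt{\log m}$ at zero (compare Nazarov (2003)), so a large crowd of storms could have produced a logarithmic correction.

### 3.2 The number of storms behind a large value

**Theorem 2.** *Let $\alpha<d$.*

*(i) There is $\kappa_2\in(0,\infty)$ such that $x^{-q}\log\mathbb P[\Lambda>x,\ \mathcal N\le2]\to-\kappa_2$ as $x\to\infty$.*

*(ii) If $\alpha\le d/2$, then*
$$\liminf_{x\to\infty}x^{-q}\log\mathbb P[\Lambda>x,\ \mathcal N\le3]\ \ge\ -\frac{2\kappa_2}{(5/2-2^\beta)^q}\ >\ -0.85\,\kappa_2 .$$
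*In particular $\mathbb P[\mathcal N\le2\mid\Lambda>x]\le\exp(-0.15\,\kappa_2x^q)$ for large $x$.*

*(iii) For each $m\ge2$ there is $q_m<\infty$ such that, if $q\ge q_m$, then $\mathbb P[\mathcal N\le m\mid\Lambda>x]\le\exp(-cx^q)$ for some $c>0$ and all large $x$.*

The two-storm approximation can thus badly understate the tail. For $d=2$ and $\alpha=1/2$, part (ii) bounds the true rate by $0.14\,\kappa_2$.

For the process of Brown and Resnick (1977), the constants are explicit.

**Theorem 3.** *Let $d=\alpha=1$. For each $m\ge2$, as $x\to\infty$,*
$$\frac{\log\mathbb P[\Lambda>x,\ \mathcal N\le m]}{x^2}\to-\frac m{m-1}\,\frac{\sigma^2}2,\qquad\frac{\log\mathbb P[\Lambda>x]}{x^2}\to-\frac{\sigma^2}2 .$$
*Consequently, given $\Lambda>x$, $\mathcal N$ tends to infinity in probability.*

The cheapest way found in the proof is to push down whichever storm is leading. This is the mirror image of the Atlas model of Banner et al. (2005).

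### 3.3 Small values of the total local time

**Theorem 4.** *Let $d\ge2$. Almost surely, $\Lambda=0$ if and only if $\mathcal N=1$, and this event has positive probability. For each $\delta>0$ there are $c,C>0$ such that*
$$c\,x^{\beta}\le\mathbb P[0<\Lambda\le x]\le C\,x^{\beta-\delta},\qquad0<x\le1 .$$

The atom is the probability that extremes are concurrent on $\mathbf C$, in the sense of Dombry et al. (2018). Since $\beta<1$, the rest of the law has no bounded density near zero.

We do not prove that $x^{-q}\log\mathbb P[\Lambda>x]$ converges, except in Theorem 3. It also remains open whether $\delta$ can be removed in Theorem 4, and whether $\mathcal N$ diverges given $\Lambda>x$ for a fixed $\alpha$ in the plane.

## Supplementary Material

### A Notation and proof of Proposition 1

Constants $c,C$ may change from line to line. They depend only on $d,\alpha,\sigma$ and on auxiliary parameters that are held fixed. Integrals in $x$ are over $\mathbf C$, and we take $\mathbf C=[1,2]^d$.

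**A convenient representation.** Renumbering the storms, or adding the same function to all of them, changes neither $\Lambda$ nor $\mathcal N$. Independent standard Gaussian displacements $\zeta_i$ turn the process $\{u_i\}$ into a translate of itself, in law. We may therefore assume that
$$Z_i=u_i+X_i,\qquad X_i=\zeta_i+W_i .$$
We write $X=\zeta+W$ for a generic copy.

Let $E_j$ be the event that storm $j$ is first or second somewhere in $\mathbf C$, ties included. It implies $u_2-u_j\le\|X_1\|_\infty+\|X_2\|_\infty+\|X_j\|_\infty$. For $j\ge3$, $e^{u_j-u_2}$ has the Beta$(2,j-2)$ law, and $\|X\|_\infty$ has all exponential moments. Markov's inequality gives
$$\mathbb P[E_j]\le C_p\,j^{-p}\qquad\text{for every }p>0. \tag{1}$$

**Proof of Proposition 1.** Ties occupy a Lebesgue null set, so
$$\Lambda_\varepsilon=\sum_{j<k}(2\varepsilon)^{-1}|\{x\in\mathbf C_{k,j}:|Z_k(x)-Z_j(x)|\le\varepsilon\}| .$$
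By (1), only finitely many $\mathbf C_{k,j}$ are nonempty. A relative boundary point of $\mathbf C_{k,j}$ in the support of $\ell_{k,j}$ satisfies $Z_i=Z_j$ for a third index $i$. Integrating over $\zeta_i$ shows that such points are a.s. $\ell_{k,j}$-negligible. Weak convergence then gives $\Lambda_\varepsilon\to\Lambda$.

The approximate local times of $W$ are bounded in every $L^p$, uniformly in $\varepsilon$ and in the level, by local nondeterminism (Pitt (1978)). With (1) and Hölder's inequality, this bounds $\Lambda_\varepsilon$ in $L^2$. Since $g(x)$ is standard exponential, $\mathbb E[\Lambda_\varepsilon]\to1/2$. ∎

**Finitely many storms.** For a finite set $I$, let $\Lambda^I$ be the total local time of $(Z_i)_{i\in I}$. The approximation in Proposition 1 also holds for $\Lambda^I$. By compactness, $\Lambda=\Lambda^I$ whenever $I$ contains all visible storms. Define
$$\mathcal A_m=\{u_1,\dots,u_m\in[0,1]\}\cap\{Z_i<0\text{ on }\mathbf C\text{ for all }i>m\}\cap\{X_1+\dots+X_m\ge0\text{ on }\mathbf C\}.$$
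This event has positive probability, because the storms that reach level $0$ have finite total intensity. On $\mathcal A_m$, we have $\mathcal N\le m$ and $\Lambda=\Lambda^{\{1,\dots,m\}}$. The differences $(X_i-X_j)_{i,j\le m}$ are independent of the pair $(\mathcal A_m,(u_i)_i)$.

**Decomposition into scales.** Let $\psi\ge0$ be a nonzero smooth radial function supported in the open ball of radius $1/2$. Let $\mathcal W$ be a white noise with control measure $r^{-d-1}\mathrm dz\,\mathrm dr$ on $\mathbf R^d\times(0,\infty)$. By scaling and isotropy we have the standard representation
$$W(x)=c\int r^H\big[\psi((x-z)/r)-\psi(-z/r)\big]\,\mathcal W(\mathrm dz,\mathrm dr).$$
For $t\le1$ and $x\in\mathbf C$, put
$$W^{[t]}(x)=c\int_{r\le t}r^H\psi((x-z)/r)\,\mathcal W(\mathrm dz,\mathrm dr).$$
This field is stationary, with variance $\tau^2t^{2H}$ for a constant $\tau>0$. Its restrictions to sets at mutual distance at least $t$ are independent. No bump with $r\le1$ meets both $0$ and $\mathbf C$, so $W^{[t]}$ and $W-W^{[t]}$ are independent on $\mathbf C$.

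### B The upper bound in Theorem 1

For a real sequence $z=(z_i)$ tending to $-\infty$, we measure crowding by
$$n_z(t)=1+\#\{i:z_i\ge t\},\qquad S(z)=1+\sup_t\log\frac{n_z(t-1)}{n_z(t)} .$$

**Lemma 1.** *Let $S(z)<\infty$, let $a\in[1/2,1]$, and let $\xi=(\xi_i)$ be independent standard Gaussian variables. The following hold with absolute constants.*

*(i) The gap of $z+a\xi$ has a density bounded by $CS(z)$.*

*(ii) $S(4(z+a\xi))\le S(z)/2+T$, where $T=T(z,\xi)\ge1$ satisfies*
$$\log\mathbb E[e^{pT^2}]\le Cp\log^2(2+p),\qquad p>0. \tag{2}$$

**Proof.** Write $S=S(z)$ and $n=n_{z+a\xi}$. With $\varphi$ the standard Gaussian density, put
$$\mu(t)=\mathbb E[n(t)]=\int n_z(t-ay)\varphi(y)\,\mathrm dy .$$
This function is smooth and decreases from $\infty$ to $1$. Let $\pi_t$ be the probability measure with density $n_z(t-ay)\varphi(y)/\mu(t)$. Then $-\mu'(t)/\mu(t)=a^{-1}\int y\,\mathrm d\pi_t$, and
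$$\int e^y\,\mathrm d\pi_t=\frac{e^{1/2}}{\mu(t)}\int n_z(t-ay-a)\varphi(y)\,\mathrm dy\le e^S .$$
Jensen's inequality gives
$$|\mu'|\le2S\mu. \tag{3}$$

(i) Let $f_i$ and $F_i$ be the density and distribution function of $z_i+a\xi_i$. We have $\sum_if_i=|\mu'|$ and $\prod_{l\ne i,k}F_l\le e^{3-\mu}$. By (3), the density of the gap at $y>0$ is
$$\sum_{i\ne k}\int f_i(t+y)f_k(t)\prod_{l\ne i,k}F_l(t)\,\mathrm dt\le2S\int\mu(t)|\mu'(t)|e^{3-\mu(t)}\,\mathrm dt\le CS .$$

(ii) Let $D=\sup_t|\log(n(t)/\mu(t))|$ and $T=1+2D$. By (3), $\log(n(t-1/4)/n(t))\le S/2+2D$, which is the stated inequality.

To bound $D$, define $t_k$ by $\mu(t_k)=2^k$ for $k\ge1$. By monotonicity,
$$e^D\le2\sup_{k\ge1}\max\{n(t_k)2^{-k},\,2^k/n(t_k)\}.$$
The variable $n(t_k)-1$ is a sum of independent Bernoulli variables. For $r\ge4$, Chernoff's bounds give
$$\mathbb P[n(t_k)\ge r2^k]\le e^{-(r-2)2^k},\qquad\mathbb P[n(t_k)\le2^k/r]\le e^{-2^k/4}.$$
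The second event is empty when $2^k<r$. Summing over $k$ gives $\mathbb P[e^D>2r]\le Ce^{-cr}$, and hence $\mathbb P[T>y]\le C\exp(-ce^{y/2})$. For $p\ge1$, (2) follows by splitting the expectation at $T=C\log(2+p)$. For $p<1$ it follows from Jensen's inequality. ∎

**Lemma 2.** *Let $(A(x))_{x\in\mathbf C}$ be a measurable integrable field whose values at points at mutual distance at least $r$ are independent. Then*
$$\log\mathbb E\Big[\exp\int A(x)\,\mathrm dx\Big]\le r^{-d}\int\log\mathbb E\big[e^{r^dA(x)}\big]\,\mathrm dx .$$

**Proof.** The integral of $A$ is the average, over $v\in[0,r)^d$, of $r^d\sum_{x\in(v+r\mathbf Z^d)\cap\mathbf C}A(x)$. Use the convexity of $Y\mapsto\log\mathbb E[e^Y]$, then independence. ∎

We now prove the upper bound.

*Step 1: crowding stays bounded at every scale.* Let $r_j=4^{-j/H}$ for $j\ge0$, and define the rescaled coarse storms
$$z^j_i(x)=\tau^{-1}4^j\big(Z_i(x)-W_i^{[r_j]}(x)\big).$$
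Let $\mathcal F_j$ be generated by $z^0,\dots,z^j$, and put $S_j(x)=S(z^j(x))$. We have
$$z^{j+1}(x)=4\big(z^j(x)+a\,\xi(x)\big),\qquad a=\sqrt{15}/4 .$$
Here $\xi(x)$ is a standard Gaussian sequence, and the field $\xi$ is independent of $\mathcal F_j$ with range of dependence $r_j$. Lemma 1 gives $S_{j+1}\le S_j/2+T_{j+1}$. Given $\mathcal F_j$, the field $T_{j+1}$ satisfies (2) at each point and has range $r_j$.

The sequence $z^0(x)$ is a Poisson process with $\mathbb E[n_{z^0(x)}(t)]=1+c_xe^{-\tau t}$. The same Chernoff bounds show that $T_0:=S_0$ satisfies (2), with a constant depending on $\tau$. Iterating $S_{j+1}^2\le S_j^2/2+2T_{j+1}^2$, we get
$$S_j^2\le2\sum_{l=0}^j2^{l-j}T_l^2 .$$
Take $p=r_j^{-d}$. Apply Lemma 2 given $\mathcal F_{l-1}$ if $l\ge1$, and Jensen's inequality if $l=0$. This yields
$$\log\mathbb E\Big[\exp\Big(p\int T_l^2\Big)\Big]\le Cp(1+j-l)^2 .$$
So $\int T_l^2\le(C+1)(1+j-l)^2$ except with probability $e^{-p}$. Hence there is $C_0$ such that
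$$G_j=\Big\{\int S_j^2\le C_0\Big\}\in\mathcal F_j\quad\text{satisfies}\quad\mathbb P[G_j^c]\le(j+1)\exp(-r_j^{-d}). \tag{4}$$

*Step 2: a martingale over the scales.* Let $\Phi_j(x)=(2\varepsilon)^{-1}\mathbb P[g(x)\le\varepsilon\mid\mathcal F_j]$. This is a function of $z^j(x)$, and Lemma 1(i) gives $\Phi_j\le C4^jS_j$. By martingale convergence, for every $J$,
$$\Lambda_\varepsilon=\int\Phi_J+\sum_{j\ge J}D_j,\qquad D_j=\int(\Phi_{j+1}-\Phi_j).$$
Given $\mathcal F_j$, the variable $\Phi_{j+1}(x)-\Phi_j(x)$ is centered and bounded in absolute value by $C4^jS_j(x)T_{j+1}(x)$. By (2), it is sub-Gaussian with variance factor $C16^jS_j(x)^2$. Lemma 2 now gives, for $\theta>0$,
$$\log\mathbb E[e^{\theta D_j}\mid\mathcal F_j]\le C\theta^2r_j^{d-2H}\int S_j^2 .$$
Therefore $\mathbb P[D_j>y,\ G_j]\le\exp(-cy^2r_j^{2H-d})$.

Choose $y_j=4^J(r_j/r_J)^{(d-2H)/4}$. Since $2H<d$, we have $\sum_{j\ge J}y_j\le C4^J$, while
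$$y_j^2r_j^{2H-d}=r_J^{-d}(r_J/r_j)^{(d-2H)/2}.$$
Also $\int\Phi_J\le C4^J$ on $G_J$. As $r_J^{-d}=4^{Jq}$, a union bound and (4) give
$$\mathbb P[\Lambda_\varepsilon>C4^J]\le C\exp(-c\,4^{Jq}),$$
uniformly in $\varepsilon$ and $J$. Letting $\varepsilon\to0$ proves the upper bound. ∎

### C One fractional Brownian field

In Sections C and D we assume $\alpha<d$. Let $L$ be the local time of $X$ at level $0$ on $\mathbf C$, and put $F(\theta)=\log\mathbb E[e^{\theta L}]$.

For a finite set $\omega\subset\mathbf C$, let $w(\omega)$ be the density at $0$ of $(X(x))_{x\in\omega}$, with $w(\varnothing)=1$. For $x\notin\omega$, define
$$\lambda(x,\omega)=\frac{w(\omega\cup\{x\})}{w(\omega)}=\big(2\pi\operatorname{var}(X(x)\mid X(y),\,y\in\omega)\big)^{-1/2}.$$
This quantity increases with $\omega$. The moment formula for local times (Geman and Horowitz (1980)) reads
$$e^{F(\theta)}=\sum_{n\ge0}\frac{\theta^n}{n!}\int_{\mathbf C^n}w(\{x_1,\dots,x_n\})\,\mathrm dx_1\cdots\mathrm dx_n. \tag{5}$$
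A centered Gaussian density is largest at $0$, so the local time at any other level has smaller moments.

The next lemma is essentially the result of Kalbasi and Mountford (2020). We include a proof for our field $X$.

**Lemma 3.** *There is $\gamma\in(0,\infty)$ such that $F(\theta)\sim\gamma\theta^{1+\beta}$ as $\theta\to\infty$.*

**Proof.** Step 2 of Section B applies to $L$, with $|X|$ in place of $g$ and $S_j=T_j=1$. Hence $F$ is finite and $F(\theta)=O(\theta^{1+\beta})$.

For $\omega=\{x_1,\dots,x_n\}$, let $\tilde w(\omega)$ be the density at $0$ of $(X(x_i)-X(x_1))_{2\le i\le n}$, equal to $1$ if $n=1$. Integrating over $\zeta$ shows that $w\le\tilde w$.

Divide $\mathbf C$ into $k^d$ equal cubes, ordered so that consecutive cubes touch. Keep in (5) only the configurations whose part $\omega_l$ in each cube is nonempty. For $l\ge2$, take as coordinates the increments within $\omega_l$ and one increment from $\omega_{l-1}$ to $\omega_l$. Conditioning reduces Gaussian covariances. So the conditional density at $0$ of $X|_{\omega_l}$, given that $X$ vanishes on the earlier parts, is at least $ck^H\tilde w(\omega_l)$. For $l=1$ we have $w(\omega_1)\ge c\tilde w(\omega_1)$.

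Rescaling each cube to unit size, and absorbing one factor $k^{-H}$ into $c^{k^d}$, we obtain
$$e^{F(\theta)}\ge\big[c\,(e^{F(\theta k^{H-d})}-1)\big]^{k^d}.$$
Fix a large $\theta_0$ and take $k=\lfloor(\theta/\theta_0)^{1/(d-H)}\rfloor$. Since $d/(d-H)=1+\beta$,
$$\liminf_{\theta\to\infty}\frac{F(\theta)}{\theta^{1+\beta}}\ge\frac{\log[c(e^{F(\theta_0)}-1)]}{\theta_0^{1+\beta}}>0 .$$
Let $\theta_0\to\infty$ along a sequence that achieves the upper limit. ∎

By convexity, $F'(\theta)\sim(1+\beta)\gamma\theta^\beta$. Thus, for some $\kappa\in(0,\infty)$ and each fixed $k$,
$$F'(k\theta)\sim k^\beta F'(\theta),\qquad\theta F'(\theta)-F(\theta)\sim\kappa F'(\theta)^q. \tag{6}$$
Put $\kappa_2=2^{q/2}\kappa$. Given the $u_i$, the field $Z_k-Z_j$ is a constant plus a copy of $\sqrt2X$. Chernoff's bound gives, uniformly in $j$ and $k$,
$$\mathbb P[\ell_{k,j}(\mathbf C)>x]\le\exp(-(\kappa_2+o(1))x^q). \tag{7}$$

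Let $\nu_\theta$ be the law on finite sets given by the normalized terms of (5). Insert a bounded continuous function of $X(x)$ in the moment formula. This shows that, under $e^{\theta L-F(\theta)}\mathbb P$, the variable $X(x)$ has the density
$$v\mapsto\int\lambda(x,\omega)\,e^{-\pi\lambda(x,\omega)^2v^2}\,\nu_\theta(\mathrm d\omega). \tag{8}$$
Differentiating (5) gives
$$\iint\lambda(x,\omega)\,\nu_\theta(\mathrm d\omega)\,\mathrm dx=F'(\theta). \tag{9}$$
This expansion over pinned sites, and its monotonicity, are familiar for lattice fields (see Bolthausen and Velenik (2001)).

We use the point process version of the Holley-Preston inequality (Georgii and Küneth (1997)). Let two finite point processes have positive densities $f$ and $f'$ with respect to a Poisson process on $\mathbf C$. If
$$\frac{f(\omega\cup\{x\})}{f(\omega)}\le\frac{f'(\omega'\cup\{x\})}{f'(\omega')}\qquad\text{for all }\omega\subset\omega',\ x\notin\omega',$$
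then the first process is stochastically dominated by the second.

**Lemma 4.** *If $\omega_1,\dots,\omega_k$ are independent with law $\nu_\theta$, then*
$$\int\mathbb E\big[\max_l\lambda(x,\omega_l)\big]\,\mathrm dx\le F'(k\theta).$$

**Proof.** The union of the $\omega_l$ has a density proportional to $\theta^{\#\omega}\sum\prod_lw(\omega^l)$. The sum runs over all ordered partitions of $\omega$ into $k$ possibly empty parts $\omega^l$. Adding a point $x$ multiplies each term by $\theta\sum_l\lambda(x,\omega^l)$. For $\omega\subset\omega'$, this factor is at most $k\theta\lambda(x,\omega')$, which is the corresponding ratio for $\nu_{k\theta}$. The union is therefore dominated by $\nu_{k\theta}$. Since $\lambda(x,\cdot)$ is increasing, (9) gives the result. ∎

### D Finitely many storms and proof of Theorem 2

Let $c_k=\sqrt\pi\,\mathbb E[\max(\xi_1,\dots,\xi_{k+1})]$ for independent standard Gaussian $\xi_i$, and set
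$$b_1=1,\qquad b_2=\tfrac52-2^\beta,\qquad b_k=c_k\big(k-(k-1)k^\beta\big)\quad(k\ge3).$$

**Proposition 2.** *For $m\ge2$, and for $k\ge1$ such that $b_k>0$,*
$$\limsup_{x\to\infty}x^{-q}\log\mathbb P[\Lambda>x,\ \mathcal N\le m]\le-\tbinom m2^{-q}\kappa_2, \tag{10}$$
$$\liminf_{x\to\infty}x^{-q}\log\mathbb P[\Lambda>x,\ \mathcal N\le k+1]\ge-k\,b_k^{-q}\kappa_2. \tag{11}$$

**Proof.** On the event in (10), two visible storms $i<j$ satisfy $\ell_{j,i}(\mathbf C)>x/\binom m2$. For $\delta\in(0,1)$, its probability is at most
$$\sum_{i<j}\mathbb P[E_j]^\delta\,\mathbb P\big[\ell_{j,i}(\mathbf C)>x/\tbinom m2\big]^{1-\delta}.$$
Use (1) and (7), then let $\delta\to0$. This proves (10).

For (11), put $m=k+1$. Choose an orthonormal basis $e_1,\dots,e_k$ of the hyperplane orthogonal to $(1,\dots,1)$ in $\mathbf R^m$, with $e_1=(1,-1,0,\dots,0)/\sqrt2$. The coordinates of $(X_1,\dots,X_m)$ along these vectors are independent copies of $X$. Let $L_1,\dots,L_k$ be their local times at $0$, and define $\mathbb Q$ by
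$$\rho=\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=\prod_{l=1}^k\exp(\theta L_l-F(\theta)).$$
Let $\Lambda'$ be the total local time of $X_1,\dots,X_m$, without the heights $u_i$. Write $y=F'(\theta)$.

*Step 1: the mean of $\Lambda'$ under $\mathbb Q$.* Let $\mathcal K$ be the cone of those $v\in\mathbf R^k$ for which $\sum_lv_le_l$ has gap zero, and let $\mathrm ds$ be its surface measure. Near the interior of a face of $\mathcal K$, the gap is $\sqrt2$ times the distance to that face.

The approximations $\Lambda'_\varepsilon$ are bounded in every $L^p(\mathbb P)$, hence uniformly integrable under $\mathbb Q$. By (8) and Fatou's lemma,
$$\sqrt2\,\mathbb E_{\mathbb Q}[\Lambda']\ge\int\mathbb E\big[\Psi(\lambda(x,\omega_1),\dots,\lambda(x,\omega_k))\big]\,\mathrm dx,\qquad\Psi(\lambda)=\int_{\mathcal K}\prod_l\lambda_le^{-\pi\lambda_l^2v_l^2}\,\mathrm ds(v),$$
with $\omega_l$ as in Lemma 4. We bound $\Psi$ from below, writing $\lambda_*=\max_l\lambda_l$.

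If $k=1$, then $\mathcal K=\{0\}$ and $\Psi=\lambda_1$.

If $k=2$, then $\mathcal K$ consists of three rays. A ray with unit direction $v$ contributes
$$\frac{\lambda_1\lambda_2}{2(\lambda_1^2v_1^2+\lambda_2^2v_2^2)^{1/2}}\ge\frac{\lambda_1\wedge\lambda_2}2 .$$
One of the rays lies in $\{v_1=0\}$ and contributes $\lambda_1/2$. Hence $\Psi\ge\frac32\lambda_1+\lambda_2-\lambda_*$.

For general $k$, the gap of $m$ standard Gaussian variables has density $m(m-1)\int\varphi^2\Phi^{m-2}$ at zero, where $\Phi$ is the standard Gaussian distribution function. By integration by parts this equals the mean of their maximum. It follows that $\Psi(1,\dots,1)=c_k$. Replacing each $\lambda_l$ by $\lambda_*$ in the exponentials gives
$$\Psi\ge c_k\lambda_*\prod_l(\lambda_l/\lambda_*)\ge c_k\Big(\sum_l\lambda_l-(k-1)\lambda_*\Big).$$

In all three cases, (9), Lemma 4 and (6) show that $R=\sqrt2\Lambda'/y$ satisfies $\liminf_{\theta\to\infty}\mathbb E_{\mathbb Q}[R]\ge b_k$.

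*Step 2: change of measure.* The variable $\Lambda'$ is at most the sum of $\binom m2$ local times, each of which obeys (7). Also $\mathbb E[\rho^2]\le e^{kF(2\theta)}\le e^{Cy^q}$ for large $\theta$. By the Cauchy-Schwarz inequality,
$$\mathbb Q[R>t]\le C\exp((C-ct^q)y^q),\qquad t\ge1 .$$
So $\mathbb E_{\mathbb Q}[R^2]$ stays bounded. For fixed $\delta\in(0,b_k)$, the Paley-Zygmund inequality gives $\mathbb Q[R>b_k-\delta]\ge c$ for large $\theta$.

Next, for $\delta'>0$ small enough, Lemma 3 gives
$$\mathbb Q[L_l>(1+\delta)y]\le\exp\big(F(\theta+\delta'\theta)-F(\theta)-\delta'\theta(1+\delta)y\big)\to0 .$$
By (6), $\log\rho\le(1+C\delta)k\kappa y^q$ with $\mathbb Q$-probability tending to one, where $C$ does not depend on $\delta$. Therefore
$$\mathbb P\big[\Lambda'>(b_k-\delta)y/\sqrt2\big]\ge c\exp(-(1+C\delta)k\kappa y^q).$$
As $\theta$ varies, $y$ takes all large values. Letting $\delta\to0$, we get $\liminf x^{-q}\log\mathbb P[\Lambda'>x]\ge-kb_k^{-q}\kappa_2$.

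*Step 3: the heights and the other storms.* Condition on $\mathcal A_m$ and on the $u_i$. This leaves the law of the differences $(X_i-X_j)_{i,j\le m}$ unchanged. Adding the heights shifts each $\zeta_i$, $i\le m$, by at most one. Hölder's inequality for the Gaussian likelihood ratio gives, for every $\delta>0$,
$$\mathbb P[\Lambda>x,\ \mathcal N\le m]\ge c_\delta\,\mathbb P[\mathcal A_m]\,\mathbb P[\Lambda'>x]^{1+\delta}.$$
This proves (11). ∎

**Proof of Theorem 2 and of the lower bound in Theorem 1.** Taking $m=2$ and $k=1$ gives (i), and hence the lower bound in Theorem 1.

If $\alpha\le d/2$, then $q\ge4$ and $\beta\le1/3$. Thus $b_2>1.24$ and $2b_2^{-q}<2/1.24^4<0.85$. With (11) and (i), this gives (ii).

For (iii), fix $k\ge3$ with $c_k>\binom m2$. As $q\to\infty$, we have $b_kk^{-1/q}\to c_k$. For large $q$, therefore, $kb_k^{-q}<\binom m2^{-q}$, and it remains to compare (10) with (11). ∎

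### E Proof of Theorem 3

Here the $W_i$ are Brownian motions of variance $\sigma^2$, and $\mathbf C=[1,2]$. Let $I$ be a set of $m\ge2$ indices and $Z^*=\max_{i\in I}Z_i$. Let $\chi_i(t)$ be the indicator that $i$ leads among $I$ at time $t$. There are no triple collisions, so Tanaka's formula for ranked semimartingales (Banner and Ghomrasni (2008)) gives
$$Z^*(2)-Z^*(1)=\sum_{i\in I}\int_1^2\chi_i\,\mathrm dW_i+\sigma^2\Lambda^I. \tag{12}$$

*Lower bounds.* Take $I=\{1,\dots,m\}$ and let $\bar Z$ be the average of these storms. Since $Z^*(2)\ge\bar Z(2)$,
$$\sigma^2\Lambda^I\ge\bar Z(1)-Z^*(1)+\sum_{i\in I}\int_1^2(1/m-\chi_i)\,\mathrm dW_i .$$
By Lévy's characterization, the last term is centered Gaussian with variance $\sigma^2(1-1/m)$, and it is independent of the past at time $1$. Given heights in $[0,1]$, the event $Z^*(1)-\bar Z(1)\le2$ has probability bounded below. Given the heights, $\Lambda^I$ is independent of $\mathcal A_m$. This proves the lower bound for the first limit. Letting $m\to\infty$ gives the lower bound for the second.

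*Upper bounds.* For any $I$ of size $m$, put
$$\phi=\tf12\log\sum_{i\in I}e^{2Z_i}\ge Z^*,\qquad p_i=e^{2(Z_i-\phi)} .$$
Itô's formula gives $\mathrm d\phi=\sum_ip_i\,\mathrm dW_i+\sigma^2\sum_ip_i(1-p_i)\,\mathrm dt$. With (12),
$$\sigma^2\Lambda^I\le\phi(1)-Z^*(1)+\sigma^2+\sum_{i\in I}\int_1^2(p_i-\chi_i)\,\mathrm dW_i .$$
If $p_*$ is the largest weight, then
$$\sum_i(p_i-\chi_i)^2=1-2p_*+\sum_ip_i^2\le1-p_*\le1-1/m .$$
The exponential martingale inequality yields
$$\mathbb P\big[\sigma^2\Lambda^I>\phi(1)-Z^*(1)+\sigma^2(1+x)\big]\le\exp\Big(-\frac m{m-1}\frac{\sigma^2x^2}2\Big). \tag{13}$$
Note that $\phi(1)-Z^*(1)\le\frac12\log m$. For the first limit, sum over the possible sets $I$ of at most $m$ visible storms, using (1) as in the proof of (10).

For the second limit, take $I=\{1,\dots,m\}$ and let $m\to\infty$ in (13). Then $\Lambda^I$ is eventually equal to $\Lambda$, and $\phi(1)-Z^*(1)$ converges to $\frac12\log V$. Here $V$ has the law of $\sum_{i\ge1}(\Gamma_1/\Gamma_i)^2$, where the $\Gamma_i$ are the points of a unit Poisson process on $(0,\infty)$. Conditioning on $\Gamma_1$ shows that, for small $t>0$,
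$$\mathbb E[e^{tV}]=e^t\,\mathbb E\Big[\exp\Big(\Gamma_1\int_1^\infty(e^{t/v^2}-1)\,\mathrm dv\Big)\Big]<\infty .$$
Hence $\mathbb P[\log V>\delta x]$ decays faster than any Gaussian tail, for every $\delta>0$. The second limit follows, and the last assertion follows by comparing the two limits. ∎

### F Proof of Theorem 4

If $\mathcal N=1$, then $g>0$ on $\mathbf C$ and $\Lambda=0$. Moreover $\mathbb P[\mathcal N=1]\ge\mathbb P[\mathcal A_1]>0$.

**Upper bound.** We show that, for every $\delta'>0$,
$$\mathbb P[\mathcal N\ge2,\ \Lambda\le x]\le Cx^{\beta-\delta'},\qquad0<x\le1. \tag{14}$$
This also implies that $\Lambda>0$ a.s. on $\{\mathcal N\ge2\}$.

Let $\Delta_i=Z_i-\max_{j\ne i}Z_j$, so that $g\le|\Delta_i|$. Let $A_i\subset E_i$ be the event that $\Delta_i$ vanishes somewhere in $\mathbf C$. Since $\mathbf C$ is connected, $\{\mathcal N\ge2\}=\bigcup_iA_i$. By (1), it suffices to prove the bound in (14) for $\mathbb P[A_i,\ \Lambda\le x]$, uniformly in $i$.

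Fix $\delta\in(0,H/4)$ and let $t$ be small. Write $\Delta_i=f+Y$, where $Y=W_i^{[t]}$ is independent of $f$. We make three observations.

* Because of $\zeta_i$, both $\max\Delta_i$ and $\min\Delta_i$ have densities bounded by one.
* By scaling and a union bound, $\|Y\|_\infty\le t^{H-\delta}$ except with probability $O(t)$.
* The Hölder seminorm $[f]$ of order $H-\delta/4$ is at most $[Y]+[W_i]+\sum_j[W_j]\mathbb I[E_j]$. By Kolmogorov's criterion and (1), its moments are bounded uniformly in $i$ and $t$.

Thus, on $A_i$ and outside an event of probability $Ct^{H-3\delta}$,
$$\max f\ge t^{H-3\delta}/2,\qquad\min f\le-t^{H-3\delta}/2,\qquad[f]\le t^{-\delta/2}.$$
Condition on such an $f$. Its oscillation on any cube of side $r\in[t^2,1]$ is at most $Ct^{-\delta}r^H$. So $f$ is positive on one subcube of $\mathbf C$ of side $t^{1-\delta/H}$, and negative on another.

Since $d\ge2$, these two cubes are joined by at least $ct^{-\delta/H}$ parallel segments at mutual distance at least $2t$. Each segment contains a zero of $f$. Each such zero lies in a cube $B\subset\mathbf C$ of side $r=t^{1+\delta/H}$ on which $|f|\le Ct^H$.

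For $\varepsilon\le t^H$, put $J_B=(2\varepsilon)^{-1}|\{x\in B:|f(x)+Y(x)|\le\varepsilon\}|$. These variables are conditionally independent, and each is at most $\Lambda_\varepsilon$.

For $\|x-x'\|\le t$, the scales below $\|x-x'\|$ give $\operatorname{var}(Y(x)-Y(x'))\ge c\|x-x'\|^{2H}$. Since $\psi\ge0$, we also have $\operatorname{var}(Y(x)+Y(x'))\ge ct^{2H}$. The sum and the difference are independent, so the density of $(Y(x),Y(x'))$ is at most $Ct^{-H}\|x-x'\|^{-H}$. Therefore
$$\mathbb E[J_B\mid f]\ge cr^dt^{-H},\qquad\mathbb E[J_B^2\mid f]\le Cr^{2d-H}t^{-H}.$$
By the Paley-Zygmund inequality, $J_B\ge cr^dt^{-H}$ with conditional probability at least $c(r/t)^H=ct^\delta$. All the cubes fail with probability at most $\exp(-ct^{\delta-\delta/H})$, which is $O(t)$ because $H<1$. Letting $\varepsilon\to0$ gives
$$\mathbb P\big[A_i,\ \Lambda<ct^{d-H+d\delta/H}\big]\le Ct^{H-3\delta}.$$
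Since $\delta$ is arbitrary and $\beta=H/(d-H)$, this proves (14).

**Lower bound.** Let $M=\max_{\mathbf C}W$. The next estimate is related to the persistence exponent of Molchan (1999).

**Lemma 5.** $\mathbb E\,|\{x\in\mathbf C:W(x)>M-2^{-nH}\}|\le C2^{-nd}$ *for all $n\ge0$.*

**Proof.** Let $a_n$ be the expected number of dyadic subcubes of side $2^{-n}$ in which $W$ exceeds $M-2^{-nH}$ somewhere. It suffices to show that $(a_n)$ is bounded.

For such a cube $B$, let $B'$ be the concentric open cube of twice the side. Let $f_B$ be a rescaled copy of a fixed smooth bump, with values in $[0,2^{-nH}]$, equal to $2^{-nH}$ on $B$ and zero outside $B'$. Its squared Cameron-Martin norm is $c\int|\hat f_B(v)|^2\|v\|^{d+2H}\mathrm dv$, which does not depend on $B$ or $n$.

Let $\pi_B(s)$ be the probability that $W+sf_B$ attains its maximum over $\mathbf C$ in $B'$. Then $a_n\le\sum_B\pi_B(1)$. The Cameron-Martin formula and the Cauchy-Schwarz inequality give
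$$\pi_B(1)\le C\sqrt{\pi_B(0)\,\pi_B(2)} .$$
The maximizer of $W$ is a.s. unique (Kim and Pollard (1990)), so $\sum_B\pi_B(0)\le2^d$. If $W+2f_B$ is maximal in $B'$, then $W\ge M-2\cdot2^{-nH}$ somewhere in $B'$. Fixing $l$ with $2^{lH}>2$, we get $\sum_B\pi_B(2)\le Ca_{n-l}$ for $n\ge l$. Hence $a_n\le C\sqrt{a_{n-l}}$, and $(a_n)$ is bounded. ∎

Write $(X_1-X_2)/\sqrt2=\zeta+W$, and let $L^W(v)$ be the local time of $W$ on $\mathbf C$ at level $v$. On $\mathcal A_2$,
$$\Lambda=L^W(V)/\sqrt2,\qquad V=-\zeta-(u_1-u_2)/\sqrt2 .$$
Given $\mathcal A_2$ and $W$, the density of $V$ is bounded below on compact sets.

By Lemma 5 and the occupation formula, for large $n$ the following hold together with probability at least $1/2$:
$$|M|\le C,\qquad M-\min_{\mathbf C}W>2^{-nH},\qquad\int_{M-2^{-nH}}^ML^W(v)\,\mathrm dv\le C2^{-nd}.$$
Then $L^W(v)\le2C2^{-n(d-H)}$ for at least half of the levels $v\in(M-2^{-nH},M)$. If $V$ is such a level, both storms are visible, so $\Lambda>0$ a.s. by (14). Consequently
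$$\mathbb P\big[0<\Lambda\le C2^{-n(d-H)}\big]\ge c\,2^{-nH},$$
which is the lower bound. ∎
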